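\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title[Sharp conditions for fractional integration by parts]{Sharp conditions
for generalized fractional integration by parts, with applications to the
coherence problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how regular the values of a generalized fractional integral $K_P$
and of its dual $K_{P^*}$ must be for integration by parts to hold, when the
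kernel is not assumed integrable. Suppose that both operators send
$\gamma$-H\"older functions, $0<\gamma\le1$, to functions with modulus of
continuity $O(\sigma)$, where $\sigma(r)/r^\gamma$ is nonincreasing, and are
given by absolutely convergent integrals outside a countable set. The formula
holds on $\gamma$-H\"older functions for all such kernels if and only if
$\int_0^1(r\sigma(r))^{-1/(1+\gamma)}dr=\infty$. For Lipschitz functions,
$r\log^2(1/r)$ is thus sufficient and $r\log^{2+\varepsilon}(1/r)$ is not.
If the exceptional set may be any meagre null set, values in a log-convex
Denjoy--Carleman class with $M_n/n!$ nondecreasing are sufficient exactly when
the class is quasi-analytic. If it may be any null set and the parameter set is
antisymmetric, even entire values are insufficient. The same thresholds govern
coherence of the fractional embedding along Lipschitz trajectories with
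Lipschitz momentum.
\end{abstract}

\maketitle

\section{Introduction}

Fractional integrals describe memory, and much of their calculus does not
depend on the kernel being a power. Following Agrawal \cite{Agrawal},
Odzijewicz, Malinowska and Torres \cite{OMT} developed a calculus of variations
for operators $K_P$ built from a general kernel and a parameter set $P$. Its
basic tool is the formula
\begin{equation}
\label{eq:ibp}
\int_0^1 g(t)K_Pf(t)\,dt=\int_0^1 f(t)K_{P^*}g(t)\,dt,
\end{equation}
where $P^*$ is the dual parameter set. This formula yields Euler--Lagrange
equations in the class of Lipschitz functions. Through them it leads to an
answer to Cresson's coherence problem \cite{Cresson}, which is stated in
\cite[Theorem~3.26]{OMT} for an arbitrary kernel.

Formula \eqref{eq:ibp} is proved in \cite[Theorems~3.4 and~3.7]{OMT} for
square-integrable kernels and for integrable difference kernels, and in
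\cite[Proposition~5]{BOT} for kernels in $L_r$, $r>1$. In all these cases the
double integral converges absolutely. That some hypothesis is needed is shown
in \cite[Example~3.5]{OMT} with the kernel $(t^2-\tau^2)/(t^2+\tau^2)^2$. The
operator in that example is very irregular: it sends $f(t)=t$ to an unbounded
function. One is led to ask whether \eqref{eq:ibp} can fail when $K_P$ and
$K_{P^*}$ send every admissible function to a regular one.

Iterated integrals of non-integrable functions are a classical subject. Lessner
\cite{Lessner} obtained conditions for their equality from the convergence
theorems of Saks and Vitali, and the related question about adjoints of
integral operators on $L_2$ is treated by Halmos and Sunder \cite{HS}.
Tolstov's theorems and counterexamples on mixed derivatives, reviewed in
\cite{Minguzzi}, belong to the same circle of ideas. The Saks--Vitali argument
gives \eqref{eq:ibp} as soon as $K_Pf$ is integrable for every
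\emph{continuous} $f$ (Proposition~\ref{prop:classical}). It does not apply
when the operators are controlled only on Lipschitz or H\"older functions, and
we know of no earlier sharp result in that setting.

Here we find the thresholds. They depend on the null set $Z$ on which the
integral representation of the operators is allowed to fail. For countable $Z$
the answer is an integral test on the modulus of continuity of $K_Pf$ and
$K_{P^*}f$: a Lipschitz function may lose two logarithms, but no higher power
of the logarithm. For meagre $Z$, and already for compact $Z$, infinite
differentiability is not enough, and among the usual Denjoy--Carleman classes
the threshold is quasi-analyticity. For general null $Z$ the formula can fail
although all values of both operators are entire functions.

Section~\ref{sec:basic} fixes the notation and collects elementary facts. The
three cases above are proved in Section~\ref{sec:main}
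(Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:C}), and are then applied to
the coherence problem (Theorem~\ref{thm:coh}). Section~\ref{sec:ex} gives two
further examples.

\section{Basic notions}
\label{sec:basic}

We work on $I=[0,1]$, to which any compact interval is reduced by an affine
change of variable. Lebesgue measure is written $|\cdot|$, and $C$ denotes
constants that may change from line to line. The order $\alpha$ enters $K_P$
only through the kernel, so we omit it.

\begin{definition}[Generalized fractional integral \cite{Agrawal,OMT}]
A \emph{kernel} is a real Borel function $k$ on $\{0\le\tau<t\le1\}$. For a
parameter set $P=\langle0,t,1,p,q\rangle$, with real $(p,q)\neq(0,0)$, put
\[
K_Pf(t)=p\int_0^tk(t,\tau)f(\tau)\,d\tau+q\int_t^1k(\tau,t)f(\tau)\,d\tau .
\]
The \emph{dual} of $P$ is $P^*=\langle0,t,1,q,p\rangle$.
\end{definition}

Let $G(t,\tau)$ be $pk(t,\tau)$ for $\tau<t$, $qk(\tau,t)$ for $\tau>t$, and
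$0$ for $\tau=t$. Then
\[
K_Pf(t)=\int_IG(t,\tau)f(\tau)\,d\tau,\qquad
K_{P^*}g(\tau)=\int_IG(t,\tau)g(t)\,dt .
\]
Every antisymmetric Borel function $G$ arises in this way from
$P_0=\langle0,t,1,1,-1\rangle$, and $K_{P_0^*}=-K_{P_0}$. We write
\[
R(t)=\int_I\bigl(|G(t,\tau)|+|G(\tau,t)|\bigr)d\tau,\qquad
\Lambda(g,f)=\int_IgK_Pf-\int_IfK_{P^*}g ,
\]
and call $\Lambda$ the \emph{defect}. Thus \eqref{eq:ibp} says that
$\Lambda(g,f)=0$.

The following criterion is essentially known (\textrm{cf.}\ \cite{Lessner,HS}).
We include it for comparison.

\begin{proposition}
\label{prop:classical}
Suppose that $R<\infty$ almost everywhere and that $K_Pf\in L_1$ for all
$f\in C(I)$. Then $K_P$ maps $L_\infty$ into $L_1$, and \eqref{eq:ibp} holds
for all $f,g\in L_\infty$.
\end{proposition}

\begin{proof}
The closed graph theorem gives $\|K_Pf\|_1\le C\|f\|_\infty$ on $C(I)$. Fatou's
lemma extends this to $L_\infty$. Put $g_n=g\mathbf 1_{\{R\le n\}}$. By
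Fubini's theorem, $\int fK_{P^*}g_n=\int g_nK_Pf\to\int gK_Pf$ for all
$f\in L_\infty$. By the Vitali--Hahn--Saks theorem, the functions $K_{P^*}g_n$
are uniformly integrable. They tend to $K_{P^*}g$ almost everywhere, hence in
$L_1$.
\end{proof}

\begin{definition}[Modulus]
Let $0<\gamma\le1$. A \emph{$\gamma$-modulus} is a continuous nondecreasing
function $\sigma$ on $I$ such that $\sigma(0)=0$, $\sigma(1)=1$ and
$\sigma(r)/r^\gamma$ is nonincreasing. The Banach space $C^\sigma$ has the norm
\[
\|f\|_\infty+\sup_{t\ne t'}\frac{|f(t)-f(t')|}{\sigma(|t-t'|)} .
\]
For $\sigma(r)=r^\gamma$ it is denoted by $H^\gamma$. We put $\Lip=H^1$ and
$\Lip_0=\{f\in\Lip:f(0)=f(1)=0\}$.
\end{definition}

Since $\sigma(r)/r$ is nonincreasing,
\begin{equation}
\label{eq:min}
\sigma(s)\min\{1,r/s\}\le\sigma(r),\qquad 0<r,s\le1 .
\end{equation}
The function $\rho(r)=(r\sigma(r))^{1/(1+\gamma)}$ is an increasing
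homeomorphism of $I$, and $r/\rho(r)$ is nondecreasing and at most $1$. For
$n\ge0$ put
\begin{equation}
\label{eq:scales}
s_n=2^{-n},\qquad r_n=\rho^{-1}(s_n),\qquad a_n=r_n/s_n=r_n/\rho(r_n).
\end{equation}
Then $r_n\le s_n$ and $r_n\sigma(r_n)=s_n^{1+\gamma}$. The sequence $a_n$ is
nonincreasing, so $r_{n+1}\le r_n/2$. Consequently
$a_n/2\le\int_{r_{n+1}}^{r_n}dr/\rho(r)\le2a_n$, and the condition
\begin{equation}
\label{eq:test}
\int_0^1\frac{dr}{(r\sigma(r))^{1/(1+\gamma)}}=\infty
\end{equation}
is equivalent to $\sum a_n=\infty$.

\begin{remark}
\label{rem:log}
For $\beta>0$ the function
$\sigma(r)=r^\gamma\bigl(1+\frac\gamma\beta\log\frac1r\bigr)^\beta$ is a
$\gamma$-modulus. It satisfies \eqref{eq:test} if and only if
$\beta\le1+\gamma$.
\end{remark}

\begin{definition}[Type of a kernel]
Fix $P$, a vector space $\mathcal Y\subset C(I)$ and a null set $Z\subset I$.
A kernel is of \emph{type $(H^\gamma,\mathcal Y)$ outside $Z$} if
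$R(t)<\infty$ for all $t\notin Z$ and, for each $f\in H^\gamma$, both $K_Pf$
and $K_{P^*}f$ agree on $I\setminus Z$ with members of $\mathcal Y$. These
members are unique, and we denote them again by $K_Pf$ and $K_{P^*}f$.
\end{definition}

\begin{lemma}
\label{lem:basic}
Let $k$ be of type $(H^\gamma,C^\sigma)$ outside $Z$.
\begin{enumerate}
\item[(a)] The operators $K_P,K_{P^*}:H^\gamma\to C^\sigma$ are bounded.
\item[(b)] If $f_n$ is bounded in $H^\gamma$ and $f_n\to0$ uniformly, then
$K_Pf_n\to0$ and $K_{P^*}f_n\to0$ uniformly.
\item[(c)] There are closed sets $E_1\subset E_2\subset\cdots$ covering
$I\setminus Z$ such that $G$ is integrable on $E_N\times I$ and on
$I\times E_N$, and $|K_Pf|,|K_{P^*}f|\le N\|f\|_\infty$ on $E_N$ for all
$f\in H^\gamma$.
\item[(d)] If $Z$ is meagre, there is a dense open set $U\subset(0,1)$ such
that $\Lambda(g,f)=0$ whenever $f,g\in H^\gamma$ and one of them has its
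support in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\notin Z$ we have $|K_Pf(t)|,|K_{P^*}f(t)|\le R(t)\|f\|_\infty$, and
$I\setminus Z$ is dense. So (a) follows from the closed graph theorem. In (b)
the images are equicontinuous by (a) and tend to zero on $I\setminus Z$, hence
uniformly.

Let $\widetilde R(t)$ be the supremum of $|K_Pf(t)|+|K_{P^*}g(t)|$ over all
$f,g\in H^\gamma$ bounded by $1$. This function is lower semicontinuous, and it
equals $R$ outside $Z$. The sets $E_N=\{\widetilde R\le N\}$ therefore satisfy
(c). If $Z$ is meagre, the union $U$ of their interiors in $\mathbb R$ is dense
in $I$ by Baire's theorem. A compact subset of $U$ lies in some $E_N$, so (d)
follows from Fubini's theorem.
\end{proof}

\section{Main results}
\label{sec:main}

Section~\ref{sec:countable} treats countable exceptional sets, and
Section~\ref{sec:uncountable} treats uncountable ones. The consequences for the
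calculus of variations are drawn in Section~\ref{sec:coh}.

\subsection{Countable exceptional sets}
\label{sec:countable}

Our first theorem replaces every quantitative assumption on the kernel by a
condition on the values of the operators.

\begin{theorem}[Integral test for integration by parts]
\label{thm:A}
Let $0<\gamma\le1$, let $\sigma$ be a $\gamma$-modulus, and let $P$ be a
parameter set.
\begin{enumerate}
\item[(i)] If \eqref{eq:test} holds, then every kernel of type
$(H^\gamma,C^\sigma)$ outside a countable set satisfies \eqref{eq:ibp} for all
$f,g\in H^\gamma$.
\item[(ii)] If \eqref{eq:test} fails, there is a kernel of type
$(H^\gamma,C^\sigma)$ with $Z=\emptyset$, of class $C^\infty$ in each variable
separately, for which \eqref{eq:ibp} fails with some $f,g\in C^\infty(I)$.
\end{enumerate}
\end{theorem}

We use the dyadic grids $D_n=s_n\mathbb Z\cap I$ and the hat functions
$\phi_{n,x}(t)=(1-|t-x|/s_n)_+$, $x\in D_n$. On $I$ they satisfy
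\begin{equation}
\label{eq:hat}
\sum_{x\in D_n}\phi_{n,x}=1,\qquad
\phi_{n,x}=\sum_{x'\in D_{n+1}}\phi_{n,x}(x')\,\phi_{n+1,x'} .
\end{equation}
Condition \eqref{eq:test} enters through the next lemma. It says that the gaps
of a compact set cannot be large, relative to a given measure, at all small
scales.

\begin{lemma}
\label{lem:gaps}
Assume \eqref{eq:test}. Let $E\subset I$ be compact and nonempty, let
$d(t)=\dist(t,E)$, and let $\mu$ be a nonzero finite positive Borel measure on
$I$. Put $D_n^E=\{x\in D_n:d(x)\le s_n\}$ and
\[
m_n(x)=\mu[x-s_n,x+s_n],\qquad
c_n(x)=s_n^{-\gamma}\int_I\phi_{n,x}(t)\,\sigma(d(t))\,dt .
\]
Then $\Delta_n=\sum_{x\in D_n^E}\min\{m_n(x),c_n(x)\}$ satisfies
$\liminf_{n\to\infty}\Delta_n=0$.
\end{lemma}

\begin{proof}
Let $\mathcal N=\{n:a_{n+1}\ge2^{-\gamma/2}a_n\}$. Along the complement of
$\mathcal N$ the nonincreasing sequence $a_n$ decays geometrically. Hence
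$\sum_{n\in\mathcal N}a_n=\infty$, and it suffices to prove
\begin{equation}
\label{eq:goal}
\sum_{n\in\mathcal N}a_n\Delta_n<\infty .
\end{equation}
The sequence $b_n=a_ns_n^{-\gamma}=1/\sigma(r_n)$ is nondecreasing, and
$b_{n+1}\ge2^{\gamma/2}b_n$ for $n\in\mathcal N$. Therefore
\begin{equation}
\label{eq:geom}
\sum_{n\in\mathcal N,\ n\le m}b_n\le Cb_m .
\end{equation}

Bisect each component of $I\setminus E$ that has both endpoints in $E$. Up to a
countable set, $I\setminus E$ becomes a disjoint union of open intervals $J$,
each with an endpoint $e_J\in E$ such that $d(t)=|t-e_J|$ on $J$. Suppose that
$x\in D_n^E$, $t\in J$ and $\phi_{n,x}(t)\ne0$. Then $d(t)\le2s_n$ and
$|x-e_J|\le3s_n$. For given $n$ and $J$ there are at most seven such $x$, and
for each of them
\[
\int_J\phi_{n,x}\,\sigma(d)\le\int_0^{\min\{|J|,2s_n\}}\sigma(r)\,dr
\le4\rho\bigl(\min\{|J|,s_n\}\bigr)^{1+\gamma}.
\]
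Since $c\mapsto\min\{m,c\}$ is subadditive, we get
$\Delta_n\le28\sum_J\Delta_{n,J}$, where
\[
\Delta_{n,J}=\min\Bigl\{\mu[e_J-4s_n,e_J+4s_n],\
s_n^{-\gamma}\rho\bigl(\min\{|J|,s_n\}\bigr)^{1+\gamma}\Bigr\}.
\]
Put $\theta=\gamma/(1+\gamma)$ and
$\Theta_J=\sup_{s\ge|J|}s^{-1}\mu[e_J-4s,e_J+4s]$. We claim that
\begin{equation}
\label{eq:onegap}
\sum_{n\in\mathcal N}a_n\Delta_{n,J}\le C|J|\,(1+\Theta_J^\theta),
\end{equation}
with $C$ depending only on $\gamma$. Write $l=|J|$ and $\Theta=\Theta_J$, and
split the sum into three ranges.

Suppose first that $s_n<l$. Then $a_n\le s_n/\rho(s_n)$, because $r_n\le s_n$.
The inequality $\min\{u,v\}\le u^\theta v^{1-\theta}$ gives
\[
a_n\Delta_{n,J}\le\frac{s_n}{\rho(s_n)}\,(\Theta l)^\theta
s_n^{-\theta}\rho(s_n)=(\Theta l)^\theta s_n^{1-\theta}.
\]
These terms add up to at most $Cl\Theta^\theta$.

Suppose next that $r_n\le l\le s_n$. Then $a_n\le l/\rho(l)$, and these terms
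add up to at most
\[
\frac l{\rho(l)}\sum_{n\ge0}
\min\bigl\{\Theta s_n,\ s_n^{-\gamma}\rho(l)^{1+\gamma}\bigr\}
\le Cl\Theta^\theta .
\]
Here we summed two geometric series, separated at
$s=\rho(l)\Theta^{-1/(1+\gamma)}$.

Suppose finally that $l<r_n$. Then $a_n\Delta_{n,J}\le b_nl\sigma(l)$. If $m$
is the largest such $n$, then by \eqref{eq:geom} these terms add up to at most
$Cl\sigma(l)/\sigma(r_m)\le Cl$. This proves \eqref{eq:onegap}.

On $J$ we have $\Theta_J\le8\mathcal M\mu$, where $\mathcal M\mu$ is the
uncentred Hardy--Littlewood maximal function. It belongs to weak $L_1$, and
$\theta<1$. Hence
$\sum_J|J|\Theta_J^\theta\le C\int_I(\mathcal M\mu)^\theta<\infty$, and
\eqref{eq:goal} follows by summing \eqref{eq:onegap} over $J$.
\end{proof}

The proof of Theorem~\ref{thm:A}(i) begins with a category argument of the kind
used for the Looman--Menchoff theorem. A positive measure is then extracted
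from the defect, in the spirit of Frostman's lemma.

\begin{proof}[Proof of Theorem~\ref{thm:A}(i)]
\emph{Step 1: localization.} Call a relatively open rectangle
$V\times W\subset I^2$ \emph{good} if $\Lambda(g,f)=0$ for all
$g,f\in H^\gamma$ with $\supp g\subset V$ and $\supp f\subset W$. Let $S$ be
the compact set of points that lie in no good rectangle. Then
\begin{equation}
\label{eq:support}
(\supp g\times\supp f)\cap S=\emptyset
\quad\Longrightarrow\quad\Lambda(g,f)=0 .
\end{equation}
Indeed, $\Lambda(g,f)=\sum_{x,y\in D_n}\Lambda(g\phi_{n,x},f\phi_{n,y})$, and
for large $n$ the product of the supports in each term lies in a single good
rectangle.

Assume, for a contradiction, that $S\ne\emptyset$. Write $Z$ as an increasing
union of finite sets $Z_N$, and take $E_N$ from Lemma~\ref{lem:basic}(c). The
closed sets $(E_N\cup Z_N)^2$ cover $S$. By Baire's theorem there are $N$ and a
relatively open rectangle $V\times W$ such that
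\[
\emptyset\ne S\cap(V\times W)\subset E\times E,\qquad E=E_N\cup Z_N .
\]
This rectangle is not good, so we can fix $g,f\in H^\gamma$, supported in $V$
and $W$ respectively, with $\Lambda(g,f)=1$. We use the notation of
Lemma~\ref{lem:gaps} for this set $E$, and put
\[
L_n(x,y)=|\Lambda(g\phi_{n,x},f\phi_{n,y})|,\qquad x,y\in D_n .
\]
By \eqref{eq:support}, $L_n(x,y)=0$ unless $x,y\in D_n^E$.

\emph{Step 2: row and column estimates.} Let $x,y\in D_n^E$, $u=g\phi_{n,x}$,
$v=f\phi_{n,y}$ and $E^c=I\setminus E$. The function $G$ is integrable on
$E\times I$ and on $I\times E$. Hence the two contributions of $E\times E$ to
$\Lambda(u,v)$ cancel, and $L_n\le L_n'+L_n''$, where
\begin{align*}
L_n'(x,y)&=\int_{E^c}|u\,K_Pv|
+\iint_{E\times E^c}|G(t,\tau)u(t)v(\tau)|\,dt\,d\tau,\\
L_n''(x,y)&=\int_{E^c}|v\,K_{P^*}u|
+\iint_{E^c\times E}|G(t,\tau)u(t)v(\tau)|\,dt\,d\tau .
\end{align*}
We claim that, for $x,y\in D_n^E$,
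\begin{equation}
\label{eq:rows}
\sum_{y'\in D_n^E}L_n'(x,y')\le Cc_n(x)+\varepsilon_n(x),\qquad
\sum_{x'\in D_n^E}L_n''(x',y)\le Cc_n(y)+\varepsilon_n(y),
\end{equation}
where $\varepsilon_n\ge0$ and $\sum_{x\in D_n^E}\varepsilon_n(x)\to0$. By
symmetry it is enough to treat $L_n'$. Put
\[
h_n(t)=\sum_{y\in D_n}|K_P(f\phi_{n,y})(t)|
=\max_{\pm}K_P\Bigl(f\sum_{y\in D_n}\pm\phi_{n,y}\Bigr)(t),
\]
the maximum being over all choices of signs. The functions
$f\sum\pm\phi_{n,y}$ are bounded by $\|f\|_\infty$ and have norm at most
$Cs_n^{-\gamma}$ in $H^\gamma$. Let $e(t)$ be the leftmost point of $E$ nearest
to $t$. Parts (a), (b) and (c) of Lemma~\ref{lem:basic} give, in this order,
\[
h_n(t)\le h_n(e(t))+Cs_n^{-\gamma}\sigma(d(t)),\qquad
s_n^\gamma\|h_n\|_\infty\to0,\qquad
h_n\le N\|f\|_\infty\ \text{ on }E_N .
\]
Let $U_n=\{t\in I:0<d(t)\le2s_n\}$. These sets decrease to $\emptyset$, and
$U_n$ contains $E^c\cap\supp\phi_{n,x}$ for every $x\in D_n^E$. So the first
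inequality in \eqref{eq:rows} holds with
\[
\varepsilon_n(x)=C\int_{U_n}\phi_{n,x}(t)h_n(e(t))\,dt
+C\iint_{E\times U_n}\phi_{n,x}(t)|G(t,\tau)|\,dt\,d\tau .
\]
The points $t\in U_n$ with $e(t)\in Z_N$ form a set of measure at most
$4s_n\#Z_N$. Therefore
\[
\sum_x\varepsilon_n(x)\le C|U_n|+Cs_n\|h_n\|_\infty
+C\iint_{E\times U_n}|G|\longrightarrow0 .
\]

\emph{Step 3: a measure dominated by the defect.} For $z=(x,y)\in D_n^2$ and
$z'=(x',y')\in D_{n+1}^2$ put $w(z,z')=\phi_{n,x}(x')\phi_{n,y}(y')$. By
\eqref{eq:hat},
\[
\sum_zw(z,z')=1,\qquad
L_n(z)\le\Sigma_n(z):=\sum_{z'}w(z,z')L_{n+1}(z').
\]
We define a Markov chain $(X_n,Y_n)\in D_n^2$ whose laws $\lambda_n$ satisfy
$\lambda_n\le L_n$. Since $\sum_zL_0(z)\ge\Lambda(g,f)=1$, we may start with
$\lambda_0=L_0/\sum_zL_0(z)$. Suppose that $\lambda_n\le L_n$. If
$\lambda_n(z)>0$, then $\Sigma_n(z)>0$, and we let the chain move from $z$ to
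$z'$ with probability $w(z,z')L_{n+1}(z')/\Sigma_n(z)$. As
$\lambda_n\le\Sigma_n$, we obtain
\[
\lambda_{n+1}(z')\le\sum_zw(z,z')L_{n+1}(z')=L_{n+1}(z').
\]
At this step each coordinate moves by at most $s_{n+1}$. So the chain has a
limit $(X,Y)$, with $|X-X_n|\le s_n$ and $|Y-Y_n|\le s_n$. Let $\mu$ be the sum
of the laws of $X$ and $Y$. Then
\begin{equation}
\label{eq:marg}
\sum_y\lambda_n(x,y)\le m_n(x),\qquad\sum_x\lambda_n(x,y)\le m_n(y).
\end{equation}

\emph{Step 4: conclusion.} The probability $\lambda_n$ is carried by
$D_n^E\times D_n^E$, where $\lambda_n\le L_n'+L_n''$. Hence
$\lambda_n\le\min\{\lambda_n,L_n'\}+\min\{\lambda_n,L_n''\}$ there. Sum the
first term over $y$ and then over $x$, and the second in the opposite order. By
\eqref{eq:rows} and \eqref{eq:marg}, $1\le C\Delta_n+o(1)$. This contradicts
Lemma~\ref{lem:gaps}. Thus $S=\emptyset$, and \eqref{eq:support} gives
$\Lambda=0$.
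\end{proof}

For the converse we let a unit flow run to infinity along a binary tree, as in
the transience criterion of Lyons \cite{Lyons}. The vertices of the tree are
the gaps of a Cantor set of positive measure. The kernel is antisymmetric, yet
the symmetric part of the operator is multiplication by a nonzero function.

\begin{proposition}
\label{prop:flow}
Let $\sigma$ be a $\gamma$-modulus for which \eqref{eq:test} fails, let
$P=P_0$, and let $0<\varepsilon<1$. There are a Cantor set $E\subset I$, with
$0,1\in E$ and $|E|=1-\varepsilon$, and a kernel of type $(H^\gamma,C^\sigma)$
with $Z=\emptyset$, such that
\begin{equation}
\label{eq:anomaly}
\Lambda(g,f)=\int_I(gK_Pf+fK_Pg)=\frac2{|E|}\int_Efg,
\qquad f,g\in H^\gamma .
\end{equation}
Moreover, every $K_Pf$ vanishes on $E$, and $K_P1$ and all sections of $G$
belong to $C_c^\infty(0,1)$.
\end{proposition}

\begin{proof}
Put $c=\varepsilon/\sum a_n$. We define closed intervals $Q_v$, indexed by
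finite binary words $v$, starting from $Q_\emptyset=I$. If $v$ has length
$|v|=n$, remove from $Q_v$ the concentric open interval $J_v$ of length $cr_n$,
and call the two remaining intervals $Q_{v0}$ and $Q_{v1}$. This is possible
because $|Q_v|=s_n(1-c\sum_{j<n}a_j)>cr_n$. The set
$E=I\setminus\bigcup J_v$ has measure $1-\varepsilon$, and
$|E\cap Q_v|=2^{-|v|}|E|$.

Let $\psi_v\in C_c^\infty(J_v)$ be the affinely rescaled copies of one smooth
probability density, so that $\int\psi_v=1$. Write $w'$ for the parent of a
nonempty word $w$, and set
\[
G(t,\tau)=\sum_{w\ne\emptyset}2^{-|w|}
\bigl(\psi_{w'}(t)\psi_w(\tau)-\psi_w(t)\psi_{w'}(\tau)\bigr).
\]
This function is antisymmetric. Each of its sections is a combination of at
most three of the $\psi_v$. With $f_v=\int f\psi_v$ and the convention
$f_{\emptyset'}=0$, we have
\[
K_Pf=\sum_v\kappa_v(f)\psi_v,\qquad
\kappa_v(f)=2^{-|v|}\Bigl(\frac{f_{v0}+f_{v1}}2-f_{v'}\Bigr).
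\]
In particular $K_Pf=0$ on $E$, and $K_P1=\psi_\emptyset$.

Let $\|f\|_{H^\gamma}\le1$ and $|v|=n$. If $n\ge1$, the intervals $J_{v0}$,
$J_{v1}$ and $J_{v'}$ lie in $Q_{v'}$, whose length is at most $2s_n$. Hence
\[
|\kappa_v(f)|\le2s_n^{1+\gamma}=2r_n\sigma(r_n),
\]
and this bound also holds for $n=0$. Since
$|\psi_v(t)-\psi_v(t')|\le Cr_n^{-1}\min\{1,|t-t'|/r_n\}$, inequality
\eqref{eq:min} gives
\[
|\kappa_v(f)|\,|\psi_v(t)-\psi_v(t')|\le C\sigma(|t-t'|).
\]
For given $t$ and $t'$ at most two words contribute, so $K_Pf\in C^\sigma$.

Finally, $\sum_v|\kappa_v(f)|<\infty$, so $\int gK_Pf=\sum_v\kappa_v(f)g_v$.
The symmetrized partial sums telescope:
\[
\sum_{|v|\le n}\bigl(\kappa_v(f)g_v+\kappa_v(g)f_v\bigr)
=\sum_{|w|=n+1}2^{-n-1}(f_wg_{w'}+g_wf_{w'}).
\]
By uniform continuity of $f$ and $g$, the right-hand side tends to
$2|E|^{-1}\int_Efg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}(ii)]
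Let $G_0$, $T$ and $\Lambda_0$ be the antisymmetric function, the operator
$K_{P_0}$ and the defect from Proposition~\ref{prop:flow}. We move $G_0$ off
the diagonal. Put $I_j=[j/5,(j+1)/5]$ and
\begin{equation}
\label{eq:move}
k(t,\tau)=G_0(5t-3,5\tau-1)\ \text{ on }I_3\times I_1,\qquad
k=0\ \text{ elsewhere}.
\end{equation}
Write $f^j(t)=f((t+j)/5)$ for $t\in I$. For this kernel, $K_Pf(t)$ equals
$\frac p5Tf^1(5t-3)$ on $I_3$, equals $-\frac q5Tf^3(5t-1)$ on $I_1$, and is
zero elsewhere. The same holds for $K_{P^*}$ with $p$ and $q$ exchanged. The
values of $T$ vanish at $0$ and $1$, so $k$ has the required type. Its sections
are smooth. Its defect is
\[
\Lambda(g,f)=\frac p{25}\Lambda_0(g^3,f^1)-\frac q{25}\Lambda_0(g^1,f^3),
\]
and $\Lambda_0(1,1)=2$. If $p\ne0$, take smooth $f$ and $g$ with $g^3=f^1=1$
and $g^1=0$. If $p=0$, take $f=g=1$.
\end{proof}

Combining Theorem~\ref{thm:A} with the symmetrization argument of Krein and Lax
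\cite{Lax}, we get an $L_2$ estimate in which adjointness is not assumed.

\begin{corollary}
If $k$ is of type $(H^\gamma,H^\gamma)$ outside a countable set, then
$\|K_Pf\|_2\le C\|f\|_2$ for all $f\in H^\gamma$.
\end{corollary}

\begin{proof}
The modulus $r^\gamma$ satisfies \eqref{eq:test}. So $T=K_{P^*}K_P$, which is
bounded on $H^\gamma$, is symmetric for the scalar product of $L_2$. If
$\|f\|_2=1$, repeated use of the Cauchy--Schwarz inequality gives
$\|K_Pf\|_2^2\le\|Tf\|_2\le\|T^{2^n}f\|_2^{2^{-n}}$. The upper limit of the
last quantity is at most the norm of $T$ on $H^\gamma$.
\end{proof}

\subsection{Uncountable exceptional sets}
\label{sec:uncountable}

When $Z$ may be a Cantor set of measure zero, the threshold moves from moduli
of continuity to classes of infinitely differentiable functions.

\begin{definition}[Denjoy--Carleman class]
\label{def:DC}
Let $M=(M_n)_{n\ge0}$ be a log-convex sequence such that $M_0=1$ and $M_n/n!$
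is nondecreasing. The class $C\{M\}$ consists of all $u\in C^\infty(I)$ such
that $\|u^{(n)}\|_\infty\le A^{n+1}M_n$ for some $A$ and all $n$. It is
\emph{quasi-analytic} if
\begin{equation}
\label{eq:qa}
\sum_{n\ge0}M_n/M_{n+1}=\infty .
\end{equation}
\end{definition}

We use the Denjoy--Carleman theorem in the following form
\cite[Section~1.3]{Hormander}. If a log-convex sequence satisfies
\eqref{eq:qa}, then every $u\in C_c^\infty(\mathbb R)$ with
$\|u^{(n)}\|_\infty\le A^{n+1}M_n$ for all $n$ is zero. In the other direction,
if $\ell_0\ge\ell_1\ge\cdots>0$ is summable, there is a smooth probability
density $u$, supported in $[0,\sum\ell_j]$, with
$\|u^{(n)}\|_\infty\le2^n/(\ell_0\cdots\ell_n)$
\cite[Theorem~1.3.5]{Hormander}.

\begin{theorem}[Meagre exceptional sets]
\label{thm:B}
Let $0<\gamma\le1$, let $M$ be as in Definition~\ref{def:DC}, and let $P$ be a
parameter set.
\begin{enumerate}
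\item[(i)] If $C\{M\}$ is quasi-analytic, then every kernel of type
$(H^\gamma,C\{M\})$ outside a meagre null set satisfies \eqref{eq:ibp} for all
$f,g\in H^\gamma$.
\item[(ii)] Otherwise there is a kernel of type $(H^\gamma,C\{M\})$ outside a
compact null set for which \eqref{eq:ibp} fails with some
$f,g\in C^\infty(I)$.
\end{enumerate}
\end{theorem}

Part (i) rests on the same principle as the quasi-analytic form of Holmgren's
uniqueness theorem \cite{Holmgren}. We give a direct proof with the cutoff
functions of Ehrenpreis.

\begin{proof}[Proof of Theorem~\ref{thm:B}(i)]
Lemma~\ref{lem:basic} applies, because $C\{M\}\subset\Lip\subset H^\gamma$.
Each function in $H^\gamma$ is the uniform limit of its piecewise linear
interpolants on $D_n$, and these are bounded in $H^\gamma$. By
Lemma~\ref{lem:basic}(b) we may therefore assume $\gamma=1$.

For $j\in\mathbb N$, consider the set of $f\in\Lip$ such that the $n$th
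derivatives of $K_Pf$ and $K_{P^*}f$ are bounded by $j^{n+1}M_n$ for all $n$.
It is convex and symmetric, and it is closed by the Arzel\`a--Ascoli theorem.
These sets cover $\Lip$, so Baire's theorem gives $A$ with
\begin{equation}
\label{eq:unif}
\|(K_Pf)^{(n)}\|_\infty+\|(K_{P^*}f)^{(n)}\|_\infty
\le A^{n+1}M_n\|f\|_{\Lip},\qquad n\ge0 .
\end{equation}
Take $U$ from Lemma~\ref{lem:basic}(d). Extend $\Lambda$ bilinearly to complex
functions, and write $e_\xi(t)=e^{i\xi t}$.

\emph{Step 1: the interior of the square.} Let $J_0$ and $J_1$ be disjoint
nondegenerate closed intervals in $U$. For $n\ge1$ there is a smooth $\chi_n$
that equals $1$ between them, vanishes outside their convex hull, and satisfies
$\|\chi_n^{(j)}\|_\infty\le(Cn)^j$ for $j\le n$. It is obtained by convolving
an indicator function with $n$ bumps of width comparable to $1/n$. Put
$\chi=\chi_1$, fix real $\xi_1,\xi_2\neq0$, and let
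\[
\Phi(z)=\Lambda(\chi e_{z\xi_1},\chi e_{z\xi_2}),\qquad z\in\mathbb C .
\]
This is an entire function of exponential type. Since $\chi_n-\chi$ is
supported in $U$, we may replace $\chi$ by $\chi_n$ in both arguments.

Let $z$ be real with $|z|\ge1$. In each of the two integrals defining
$\Lambda$, integrate the outer exponential by parts $n$ times. Apply Leibniz's
rule, \eqref{eq:unif}, and the bounds
\[
\|\chi_ne_{z\xi_i}\|_{\Lip}\le C(n+|z|),\qquad
\binom njn^jM_{n-j}\le e^n\,n!\,\frac{M_{n-j}}{(n-j)!}\le e^nM_n .
\]
We obtain $|\Phi(z)|\le C^{n+1}M_n|z|^{1-n}$ for all $n\ge1$. By the
Paley--Wiener theorem, $\Phi$ is the Fourier transform of some
$u\in C_c^\infty(\mathbb R)$, and Fourier inversion gives
$\|u^{(n)}\|_\infty\le C^{n+1}M_{n+3}$. The shifted sequence is log-convex and
satisfies \eqref{eq:qa}, so $u=0$.

Thus $\Lambda(\chi e_{\xi_1},\chi e_{\xi_2})=0$ when $\xi_1\xi_2\ne0$, and by
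continuity for all real $\xi_1,\xi_2$. Given $f,g\in C_c^\infty(0,1)$, choose
$J_0$ and $J_1$ so that $\chi f=f$ and $\chi g=g$. The Fourier series of $f$
and $g$ converge in $C^1(I)$, so $\Lambda(g,f)=0$. Every function in $\Lip_0$
is a uniform limit of functions in $C_c^\infty(0,1)$ that are bounded in
$\Lip$. By Lemma~\ref{lem:basic}(b), $\Lambda=0$ on $\Lip_0\times\Lip_0$.

\emph{Step 2: the sides.} Put
$\omega_\delta(t)=(1-\dist(t,\{0,1\})/\delta)_+$ for $0<\delta<1/2$. Fix
$g\in\Lip$ and $\varphi\in C_c^\infty(0,1)$. For real $\xi$ with $|\xi|\ge2$,
Step~1, \eqref{eq:unif} and five integrations by parts give
\[
|\Lambda(g,\varphi e_\xi)|=|\Lambda(g\omega_\delta,\varphi e_\xi)|
\le C\delta|\xi|+C\delta^{-1}|\xi|^{-5}.
\]
With $\delta=|\xi|^{-3}$ this is $O(\xi^{-2})$. So the distribution
$\varphi\Lambda(g,\cdot)$ has an integrable Fourier transform, and is a
continuous function. It vanishes on the dense set $U$, hence everywhere. As in
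Step~1, it follows that $\Lambda=0$ on $\Lip\times\Lip_0$. By symmetry
$\Lambda=0$ on $\Lip_0\times\Lip$.

\emph{Step 3: the corners.} For $f,g\in\Lip$, Step~2 gives
\[
|\Lambda(g,f)|=|\Lambda(g\omega_\delta,f\omega_\delta)|
\le C\|K_P(\delta f\omega_\delta)\|_\infty
+C\|K_{P^*}(\delta g\omega_\delta)\|_\infty .
\]
The right-hand side tends to zero with $\delta$, by Lemma~\ref{lem:basic}(b).
\end{proof}

The remaining counterexamples start from the familiar telescoping series that
defeats Fubini's theorem (\textrm{cf.}\ \cite[Section~8.9]{Rudin}). We
interlace two sequences of densities, so that the weak convergence of each
compensates for the roughness of the other. Write
$\|\psi\|_*=\sup\{|\int\psi f|:\|f\|_{H^\gamma}\le1\}$ and $\zeta(t)=t(1-t)$.

\begin{lemma}
\label{lem:chain}
Let $\mathcal B$ be a Banach space continuously embedded in $C(I)$, and let
$\psi_0,\psi_1,\ldots\in\mathcal B$ be probability densities. Suppose that
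$\sum\psi_n(t)<\infty$ outside a Borel null set $Z$, and that, with
$\delta=\frac12\int\zeta\psi_0$,
\begin{equation}
\label{eq:close}
\|\psi_{n+1}-\psi_{n-1}\|_*\le\frac{2^{-n}\delta}{1+\|\psi_n\|_{\mathcal B}},
\qquad n\ge1 .
\end{equation}
Then for $P=P_0$ there is a kernel of type $(H^\gamma,\mathcal B)$ outside $Z$
such that $K_P1=\psi_0$, $\Lambda(1,1)=2$ and $\Lambda(1,\zeta)>0$. Every
$K_Pf$, $f\in H^\gamma$, lies in the closed linear span of the $\psi_n$.
\end{lemma}

\begin{proof}
For $t,\tau\notin Z$ put
\[
G(t,\tau)=\sum_{n\ge0}
\bigl(\psi_n(t)\psi_{n+1}(\tau)-\psi_{n+1}(t)\psi_n(\tau)\bigr),
\]
and put $G=0$ elsewhere. This function is antisymmetric. For $t\notin Z$ the
series converges absolutely in $L_1(d\tau)$, so $R(t)<\infty$. With
$f_n=\int f\psi_n$,
\[
K_Pf(t)=f_1\psi_0(t)+\sum_{n\ge1}(f_{n+1}-f_{n-1})\psi_n(t),\qquad t\notin Z .
\]
If $f\in H^\gamma$, this series converges in $\mathcal B$ by \eqref{eq:close}.
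In particular $K_P1=\psi_0$, and
\[
\Lambda(1,f)=\int_IK_Pf+\int_If\psi_0=f_0+f_1+\sum_{n\ge1}(f_{n+1}-f_{n-1}).
\]
For $f=1$ this equals $2$. For $f=\zeta$ we have $\|\zeta\|_{H^\gamma}\le2$, so
it is at least $\zeta_0+\zeta_1-2\delta=\zeta_1>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(ii)]
Let $\mathcal B\subset C\{M\}$ be the Banach space with norm
$\sup_n\|u^{(n)}\|_\infty/M_n$. Take $\ell_0=\varepsilon$ and
$\ell_j=\min\{\varepsilon,2M_{j-1}/M_j\}$ for $j\ge1$. Then
$2^n/(\ell_0\cdots\ell_n)\le C_\varepsilon M_n$, and $\sum\ell_j\to0$ as
$\varepsilon\to0$. So $\mathcal B$ contains probability densities supported in
any prescribed open subinterval of $I$.

Choose such a density $\psi_0=\psi_1$, supported in $(0,1)$. Given $\psi_{n-1}$
and $\psi_n$, divide $I$ into intervals of length $h$. In each interval on
which $\psi_{n-1}$ has positive mass, place that mass on a nonnegative bump
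from $\mathcal B$, supported in the part of the interval where $\psi_{n-1}>0$.
Let $\psi_{n+1}$ be the sum of these bumps, taken so narrow that
$|\supp\psi_{n+1}|\le4^{-n}$. Then $\|\psi_{n+1}-\psi_{n-1}\|_*\le h^\gamma$,
and \eqref{eq:close} holds when $h$ is small.

The even-numbered supports decrease, and so do the odd-numbered ones. Outside
the compact null set
\[
Z=\bigcap_n\supp\psi_{2n}\ \cup\ \bigcap_n\supp\psi_{2n+1},
\]
only finitely many $\psi_n(t)$ are nonzero. Lemma~\ref{lem:chain} now settles
the case $P=P_0$. All values of the resulting operator are supported in
$\supp\psi_0\subset(0,1)$. They therefore remain in $C\{M\}$ after rescaling
and extension by zero. So \eqref{eq:move} transfers the example to any $P$,
with $Z$ replaced by its two affine copies in $I_1$ and $I_3$.
\end{proof}

Meagreness cannot be dropped from Theorem~\ref{thm:B}(i). Let $\mathcal E$ be
the Banach space of entire functions that are real on $\mathbb R$ and have
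finite norm $\sup_{z\in\mathbb C}|u(z)|e^{-|z|}$. We regard them as functions
on $I$.

\begin{theorem}[Null exceptional sets]
\label{thm:C}
Let $0<\gamma\le1$ and $P=\langle0,t,1,p,-p\rangle$, $p\ne0$. There is a kernel
of type $(H^\gamma,\mathcal E)$ outside a null set such that $K_P1=p$ and
$K_{P^*}1=-p$. In particular, \eqref{eq:ibp} fails for $f=g=1$.
\end{theorem}

\begin{proof}
We may assume $p=1$. Start from $\psi_0=\psi_1=1$. Given $\psi_{n-1}$ and
$\psi_n$, the procedure of the previous proof, with continuous bumps, gives a
continuous probability density $\psi$ with $|\supp\psi|\le4^{-n}$ that
satisfies \eqref{eq:close} strictly in place of $\psi_{n+1}$. By the
Cauchy--Schwarz inequality, $\int\sqrt\psi\le2^{-n}$.

Let $\psi_{n+1}$ be a Bernstein polynomial of $\psi$, divided by its integral.
It is a probability density in $\mathcal E$. If the degree is large, then
\eqref{eq:close} holds and $\int\sqrt{\psi_{n+1}}\le2^{1-n}$. Hence
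$\sum\sqrt{\psi_n}$, and with it $\sum\psi_n$, is finite almost everywhere.
Apply Lemma~\ref{lem:chain} with $\mathcal B=\mathcal E$.
\end{proof}

\subsection{The coherence problem}
\label{sec:coh}

Let $P=\langle0,t,1,p,-p\rangle$ with $p\ne0$, and let $k$ be of type
$(\Lip,\mathcal Y)$ outside a null set. For $F\in C^1(I\times\mathbb R^2)$
consider
\[
\mathcal J[y]=\int_0^1F\bigl(t,y(t),K_Py(t)\bigr)\,dt,\qquad y\in\Lip .
\]
We call $y$ \emph{critical} if the first variation of $\mathcal J$ at $y$
vanishes on $\Lip_0$. Replacing $d/dt$ by $K_P$ in the classical
Euler--Lagrange equation gives the embedded equation
\begin{equation}
\label{eq:embedded}
\partial_2F\bigl(t,y,K_Py\bigr)-K_P\,\partial_3F\bigl(t,y,K_Py\bigr)=0,
\end{equation}
where $\partial_i$ is the derivative in the $i$th argument. The coherence
problem asks whether these two conditions on $y$ are equivalent.

\begin{definition}[Coherent kernel]
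The kernel is \emph{coherent} if the following holds for every $F\in C^1$ and
every $y\in\Lip$ whose momentum $g(t)=\partial_3F(t,y(t),K_Py(t))$ is
Lipschitz: $y$ is critical if and only if it satisfies \eqref{eq:embedded} on
$I$.
\end{definition}

The next theorem shows how far the words ``arbitrary kernel'' in
\cite[Theorem~3.26]{OMT} can be taken.

\begin{theorem}
\label{thm:coh}
Let $P=\langle0,t,1,p,-p\rangle$ with $p\neq0$, let $\sigma$ be a $1$-modulus,
and let $M$ be as in Definition~\ref{def:DC}.
\begin{enumerate}
\item[(i)] All kernels of type $(\Lip,C^\sigma)$ outside a countable set are
coherent if and only if $\int_0^1dr/\sqrt{r\sigma(r)}=\infty$.
\item[(ii)] All kernels of type $(\Lip,C\{M\})$ outside a meagre null set are
coherent if and only if $C\{M\}$ is quasi-analytic.
\item[(iii)] Some kernel of type $(\Lip,\mathcal E)$ outside a null set is not
coherent.
\end{enumerate}
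In each negative case, coherence fails for a $C^\infty$ Lagrangian that is
strictly convex in its last two arguments.
\end{theorem}

\begin{proof}
Since $K_{P^*}=-K_P$, the first variation at $y$ in the direction
$\eta\in\Lip_0$ is
\begin{equation}
\label{eq:var}
\int_I(\eta\,\partial_2F+gK_P\eta)
=\int_I\eta\,(\partial_2F-K_Pg)+\Lambda(g,\eta).
\end{equation}
The function $\partial_2F-K_Pg$ is continuous. If $\Lambda=0$, coherence
follows from the fundamental lemma of the calculus of variations. So the
positive assertions follow from Theorems~\ref{thm:A}(i) and~\ref{thm:B}(i).

For the negative ones take, with $\gamma=1$, the kernel of
Proposition~\ref{prop:flow}, or the kernel given by Lemma~\ref{lem:chain} in
the proof of Theorem~\ref{thm:B}(ii) or of Theorem~\ref{thm:C}. Passing from
$P_0$ to $P$ multiplies the operator and the defect by $p$. In each case $K_P1$
is smooth and $\Lambda(1,\zeta)\ne0$. Let
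\[
F(t,y,w)=\tfrac12y^2+\tfrac12w^2+w+y\,(K_P1)(t).
\]
The function $y=0$ has momentum $g=1$ and satisfies \eqref{eq:embedded}. By
\eqref{eq:var}, the first variation in the direction $\zeta$ is
$\Lambda(1,\zeta)$, so $y=0$ is not critical.
\end{proof}

\begin{remark}
In (i) and (ii) only one implication can fail. By Lemma~\ref{lem:basic}(d) and
\eqref{eq:var}, a critical $y$ with Lipschitz momentum satisfies
\eqref{eq:embedded} on a dense set, hence on $I$. Beyond the thresholds, the
least action principle can impose the additional condition that
$\Lambda(g,\cdot)$ vanish on $\Lip_0$, which the embedded equation does not
contain.
\end{remark}

\section{Illustrative examples}
\label{sec:ex}

The first example shows that the hypotheses of Theorem~\ref{thm:A}(i) imply
neither integrability of the kernel nor the hypothesis of
Proposition~\ref{prop:classical}.

\begin{example}
Let $P=P_0$, $\gamma=1$ and $\sigma(r)=r(1+\frac12\log\frac1r)^2$, so that
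\eqref{eq:test} holds. For $n\ge1$ let $\psi_n$ be a smooth probability density
supported in $J_n=(2^{-n},2^{1-n})$, and put
\[
G(t,\tau)=\sum_{n\ge1}\psi_n(t)\psi_n(\tau)\sin\bigl(\nu_n(t-\tau)\bigr).
\]
For $\nu\ge1$ and $\|f\|_{\Lip}\le1$ we have
$|\int\psi_nfe^{-i\nu\tau}d\tau|\le C_n/\nu$. By \eqref{eq:min}, the norm of
$\psi_ne^{i\nu t}$ in $C^\sigma$ is at most $C_n/\sigma(1/\nu)$. Since
$\nu\sigma(1/\nu)\to\infty$, the $n$th term of $K_Pf$ has norm at most $2^{-n}$
once $\nu_n$ is large. The kernel is then of type $(\Lip,C^\sigma)$ with
$Z=\emptyset$, and Theorem~\ref{thm:A}(i) applies.

Now let $f(\tau)=\cos(\nu_n\tau)$ on $J_n$. Then $\int_{J_n}|K_Pf|$ tends to
$1/\pi$ as $\nu_n\to\infty$, so we can make it exceed $1/4$ for every $n$. Thus
$K_P$ does not map $L_\infty$ into $L_1$. In particular $G\notin L_1(I^2)$, and
the hypothesis of Proposition~\ref{prop:classical} fails.
\end{example}

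The second example lies beyond the threshold, and its Lagrangian also contains
the classical derivative.

\begin{example}
Let $P=P_0$ and $\gamma=1$. Take the kernel of Proposition~\ref{prop:flow} for
the modulus of Remark~\ref{rem:log}, with any $\beta>2$. Put $\psi=K_P1$, a
smooth function, and consider
\[
\mathcal J[y]=\int_0^1\Bigl(\tfrac12y'^2+K_Py+\psi y\Bigr)dt
\longrightarrow\min,\qquad y\in\Lip_0 .
\]
The generalized Euler--Lagrange equation of \cite[Theorem~3.11]{OMT} reads
$\psi-y''+K_{P^*}1=0$, that is, $y''=0$. Its only admissible solution is $y=0$.
By \eqref{eq:anomaly}, however,
\[
\mathcal J[y]=\frac12\int_0^1y'^2\,dt+\frac2{|E|}\int_Ey\,dt .
\]
So the unique minimizer solves $y''=2|E|^{-1}\mathbf 1_E$. It violates the
Euler--Lagrange equation almost everywhere on $E$, a set of measure
$1-\varepsilon$. Its derivative is Lipschitz but not continuously
differentiable. Hence, for general kernels, the assumption in
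\cite[Theorem~3.11]{OMT} that $\partial F/\partial y'$ is continuously
differentiable along the minimizer cannot be weakened to Lipschitz continuity.
\end{example}

\end{document}
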